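# Random Homogeneous Self-Dual Cone Problems: Solution Law and Convergence Rate of Operator Splitting

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of finding a nonzero point in the intersection of a cone $\mathcal C\times\mathcal C^*$ and a uniformly random self-dual subspace. For every closed convex cone other than a subspace, the solution is almost surely unique up to scale, and we find its law exactly. It is the Moreau decomposition of a unit vector with density $1-\det(I-2\Pi_{\mathcal C}')$.

This law determines the behavior of the splitting iteration used in the solver SCS. For semidefinite cones the iteration converges linearly from the start, at a rate independent of the dimension. Its local convergence factor tends to
$$\tfrac12\Big(1+\sqrt{16/\pi^2-1}\Big)=0.894\ldots,$$
which is about 21 iterations per digit. For every polyhedral cone in $\mathbb R^N$, the corresponding number is of order $N^2$.

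We also treat second-order, exponential, and power cones, and a class of planted cone programs with Gaussian constraint matrices.

## 1 Introduction

In this paper we ask how a typical homogeneous self-dual problem is solved: what its solution looks like, and how fast operator splitting finds it. The question joins two parts of the work of O'Donoghue, Chu, Parikh, and Boyd [1]. Their algorithm, SCS, is defined for any cone and any skew-symmetric matrix. Their random test problems are built backwards, by planting the Moreau decomposition of a random vector as the solution. Does a self-dual problem drawn without planting have such a solution?

It does, up to an explicit determinant. For families of curved cones the determinant is exponentially small, and whatever holds with high probability for planted instances also holds for unplanted ones. We use this to show that the convergence factor of the iteration is $(1+\sqrt\beta)/2$, where $\beta$ is the mean squared singular value of the derivative of the reflection in the cone. Our main model is a general skew-symmetric matrix, without the zero blocks that arise from a primal-dual pair. For the test problems of [1] we prove a more limited result with the same constant.

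The solution law is known for the non-negative orthant, where the problem is a symmetric matrix game. The optimal strategy generically has odd support, which goes back to Kaplansky [2], and Brandl [3] showed that all odd supports are equally likely. For Gaussian cone programs without self-duality, Amelunxen and Bürgisser [4] expressed the law of the solution through curvature measures. Our formula extends Brandl's to all cones, and also gives the joint law of the solution and the data, which is what the analysis of an algorithm requires.

For semidefinite programs, splitting methods are known to converge linearly near a strictly complementary limit [5, 6]. These guarantees are local, their constants depend on the instance, and slow regions do occur [7]. We know of no earlier sharp, dimension-free rate for splitting on random semidefinite problems.

Several of our tools are borrowed. Passing from a planted model to an unplanted one is standard in random constraint satisfaction [8]. Revealing a random matrix one query at a time is the conditioning technique of approximate message passing [9, 10]. The number $\sqrt\beta$ is the outer radius in the single ring theorem [11, 12]. We prove the version we need directly, using characteristic polynomials in the spirit of [13, 14].

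**Outline.** Sect. 2 defines the two random models, and Sect. 3 derives the law of the solution. Sect. 4 gives the global and local rates. In Sect. 5 we evaluate them for the usual cones. The appendix contains the random matrix estimate.

## 2 Random Self-Dual Problems

Let $\mathcal C\subset\mathbb R^N$, $N\ge3$, be a closed convex cone that is not a subspace, and let $Q$ be skew-symmetric. The problem is
$$\text{find } (u,v)\neq0\quad\text{s.t.}\quad v=Qu,\quad (u,v)\in\mathcal C\times\mathcal C^*.\tag{1}$$
For example, take $\mathcal C=\mathcal K\times\mathbb R_+$ and $Q=\begin{bmatrix}Q_0&q\\-q^T&0\end{bmatrix}$. Then (1) embeds the self-dual program of minimizing $q^Tx$ subject to $x\in\mathcal K$ and $Q_0x+q\in\mathcal K^*$.

### 2.1 Fixed-Point Form

Write $\Pi$ for projection onto $\mathcal C$. With relaxation parameter $\alpha\in(0,2)$, the algorithm of [1] is
$$
\begin{aligned}
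z^{k+1}&=\alpha(I+Q)^{-1}(u^k+v^k)+(1-\alpha)u^k-v^k,\\
u^{k+1}&=\Pi(z^{k+1}),\qquad v^{k+1}=u^{k+1}-z^{k+1}.
\end{aligned}
$$
We start from $u^0=v^0=a/\alpha$, where $a$ is a fixed unit vector in $\mathcal C\cap\mathcal C^*$. Up to scale, the initial point of [1] is the case where $a$ is the last coordinate vector.

Such a vector always exists. Otherwise duality gives $\mathcal C+\mathcal C^*=\mathbb R^N$, so any $x\in\mathcal C$ has $-x=u+v$ with $u\in\mathcal C$, $v\in\mathcal C^*$. Then $-v\in\mathcal C$, which forces $v=0$ and $-x\in\mathcal C$, making $\mathcal C$ a subspace.

**Notation.** Let
$$\theta=\alpha/2,\qquad f(z)=2\Pi(z)-z,\qquad U=2(I+Q)^{-1}-I,\qquad d=N-1.$$
If $z=u-v$ is the Moreau decomposition, then $f(z)=u+v$. The map $f$ is positively homogeneous, nonexpansive, and norm preserving, so it does not increase angles. The matrix $U$ lies in $SO(N)$, and $v=Qu$ is equivalent to $u-v=U(u+v)$. Thus (1) asks for a nonzero solution of $Uf(z)=z$, and the algorithm is
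$$z^1=Ua,\qquad z^{k+1}=(1-\theta)z^k+\theta Uf(z^k).\tag{2}$$

### 2.2 Uniform and Planted Models

In the *uniform model*, with probability $\mathbf P$, the matrix $U$ is Haar distributed on $SO(N)$. The resulting law of $Q$ is orthogonally invariant and equivalent to Lebesgue measure.

In the *planted model*, with probability $\mathbf P_0$, we draw $z$ uniformly from the unit sphere, and then draw $U$ uniformly subject to $Uf(z)=z$. Explicitly, choose rotations $O_1,O_2$ with last columns $z$ and $f(z)$, and set
$$U=O_1\,\mathrm{diag}(V,1)\,O_2^T,\tag{3}$$
where $V$ is Haar on $SO(d)$ and independent of $z$.

The Jacobian $J=f'(z)$ exists for almost every $z$. Homogeneity gives $Jz=f(z)$, and preservation of the norm gives $J^Tf(z)=z$. Hence
$$O_2^TJO_1=\mathrm{diag}(B,1),\qquad O_1^T(UJ)O_1=\mathrm{diag}(VB,1),$$
where $\|B\|_2\le1$ and $\det B=\det J$. So $VB$ represents $UJ$ on $z^\perp$.

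### 2.3 Curved Families

Define $\beta(z)=\|J\|_F^2/N$, and note that $\|B\|_F^2/d\le\beta(z)\le1$. A sequence of cones with $N\to\infty$ is *curved with parameter* $\beta\in[0,1)$ if for each $\eta>0$ there is $\delta>0$ such that
$$\mathbf P_0\big(|\beta(z)-\beta|>\eta\big)\le\exp(-\delta N).\tag{4}$$
All statements about such sequences are for sufficiently large $N$, and $\delta$ may decrease from one statement to the next. Since $\beta(z)$ is scale invariant, we may take $z$ Gaussian in (4). Appending a factor $\mathbb R_+$ to the cones does not affect (4).

## 3 Distribution of the Solution

### 3.1 Exact Law

**Solution law.** *In the uniform model, $Uf$ almost surely has exactly one unit fixed point $z^\star$. The pair $(U,z^\star)$ has density*
$$D=\det(I-VB)\tag{5}$$
*with respect to the planted model. With respect to the uniform law on the sphere, $z^\star$ has density*
$$1-\det\big(I-2\Pi'(z)\big).\tag{6}$$

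*Proof.* Since $a\in\mathcal C\cap\mathcal C^*$, we have $a^Tf(z)\ge0$ for all $z$. So $w\mapsto f(Uw)$ maps a closed hemisphere into itself. Brouwer's theorem gives a fixed point $w$, and $Uw$ is a fixed point of $Uf$.

Next regard (3) as a map $(z,V)\mapsto U$ between manifolds of equal dimension. On each of finitely many patches of the sphere, we can choose $O_1$ smoothly in $z$ and $O_2$ smoothly in $f(z)$, which makes the map Lipschitz. The preimages of $U$ correspond to the unit fixed points of $Uf$.

To find the Jacobian, write a variation of $U$ as $\Omega U$, with $\Omega$ skew-symmetric and of squared length $\frac12\mathrm{Tr}\,\Omega^T\Omega$. Differentiating $Uf(z)=z$ gives
$$\Omega z=(I-UJ)\dot z.$$
Variations of $V$ map isometrically onto $\{\Omega:\Omega z=0\}$. The map $\Omega\mapsto\Omega z$ is an isometry from the orthogonal complement of this space onto $z^\perp$. The Jacobian is therefore $|D|$, which equals $D$ because $\|VB\|_2\le1$. In this metric $\mathrm{vol}\,SO(N)=\mathrm{vol}\,S^{d}\cdot\mathrm{vol}\,SO(d)$, so the area formula for Lipschitz maps gives
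$$\mathbf E\sum_{\|z\|=1,\ Uf(z)=z}F(U,z)=\mathbf E_0[D\,F(U,z)]\tag{7}$$
for measurable $F\ge0$. It also shows that, almost surely, every unit fixed point avoids any given null set and is a point of differentiability with $D>0$.

The fixed points of the nonexpansive map $Uf$ form a convex cone. If this cone contained two independent vectors, then at either of them $I-UJ$ would have a kernel of dimension at least two, giving $D=0$. If it contained both $z$ and $-z$, then $z$ would lie in $(\mathcal C\cap-\mathcal C)+\mathcal C^\perp$. This is a proper subspace, hence a null set. Uniqueness follows, and (7) becomes (5).

Finally, expand in exterior powers:
$$D=\sum_{i=0}^d(-1)^ie_i,\qquad e_i=\mathrm{Tr}(\Lambda^iV\,\Lambda^iB).$$
For $0<i<d$ we have $\mathbf E_0\Lambda^iV=0$. Indeed, changing the signs of two rows of $V$, one inside and one outside a given minor, preserves Haar measure and negates the minor. The mean of $D$ given $z$ is thus $1+(-1)^d\det J$, which is (6). ∎

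For a polyhedral cone, (6) equals $2$ when $\Pi(z)$ lies in the relative interior of an odd-dimensional face, and $0$ otherwise. For the orthant this is the law in [3].

For a curved family, $|\det J|\le\beta(z)^{N/2}$ by the AM–GM inequality. So $z^\star$ is within $\exp(-\delta N)$ of uniform in total variation.

### 3.2 Other Ensembles

**Universality.** *The law of the normalized solution $(u/\|u\|,v/\|v\|)$, with $0/0=0$, is the same for every absolutely continuous, orthogonally invariant law of $Q$.* In particular it is the same for Gaussian $Q$ as in the uniform model.

*Proof.* Uniqueness holds by absolute continuity. First let $\mathcal C$ be polyhedral, and argue as in [3]. Suppose $u$ lies in the relative interior of a face $F$ with span $L$. Then $v\perp L$, so $u$ is in the kernel of the compression of $Q$ to $L$. Almost surely this kernel is trivial if $\dim L$ is even, and a line if $\dim L$ is odd.

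In the odd case, pick one of its two unit vectors $u$ at random. By invariance, $(u,Qu/\|Qu\|)$ is uniform on the product of the unit spheres of $L$ and $L^\perp$, the second factor being $\{0\}$ if $L=\mathbb R^N$. The face therefore contributes twice this measure, restricted to $\mathrm{ri}\,F\times\mathcal C^*$, whatever the ensemble.

For general $\mathcal C$, take increasing polyhedral cones $\mathcal C_j$ with union dense in $\mathcal C$. Limit points of their unit solutions solve (1), so these solutions converge to the solution $(u,v)$ for $\mathcal C$. The normalized pairs then converge if $v\ne0$. If $v=0$, then $u$ spans $\ker Q$, a uniformly random line, so almost surely $u\in\mathrm{int}\,\mathcal C$. In that case $(u,0)$ is also the solution for $\mathcal C_j$ when $j$ is large. ∎

### 3.3 Comparison of the Models

**Transfer inequality.** *For every event $\mathcal E$ concerning the pair $(U,z)$, and every $\gamma\in(0,1)$,*
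$$\mathbf P(\mathcal E)\le2\,\mathbf P_0\big(\beta(z)>\gamma\big)+\Big(\frac{2\,\mathbf P_0(\mathcal E)}{1-\gamma}\Big)^{1/2}.\tag{8}$$

*Proof.* The exterior powers are inequivalent, absolutely irreducible representations of $O(d)$. For $V$ Haar on $O(d)$, Schur orthogonality and Maclaurin's inequality give
$$\mathbf E\,e_ie_j=0\quad(i\ne j),\qquad \mathbf E\,e_i^2=\|\Lambda^iB\|_F^2\Big/\binom di\le\big(\|B\|_F^2/d\big)^i.\tag{9}$$
Conditioning on $V\in SO(d)$ costs at most a factor of two. Hence $\mathbf E_0[D^2\mid z]\le2/(1-\gamma)$ when $\beta(z)\le\gamma$. Apply Cauchy–Schwarz on this set. On its complement, use that (6) is at most $2$. ∎

## 4 Convergence

Throughout this section the cones are curved with parameter $\beta$, and $\mu\in(\sqrt\beta,1)$ is fixed. Let $\phi_k$ be the angle between $z^k$ and $z^\star$.

### 4.1 Contraction on Random Subspaces

**Angle contraction.** *There is $\delta>0$ with the following property. Let $g_0,\dots,g_k$ be a uniformly random orthonormal frame, with $k\le\delta N$. With probability at least $1-\exp(-\delta N)$, every nonzero $y$ in its span with $\angle(y,g_0)\ge\exp(-N)$ satisfies*
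$$\angle\big(f(y),f(g_0)\big)\le\mu\,\angle(y,g_0).\tag{10}$$

*Proof.* Put $\eta=(\mu-\sqrt\beta)/5$. Let $w$ be a unit combination of $g_1,\dots,g_k$ with fixed coefficients, and let $y(s)=g_0\cos s+w\sin s$. For each $s$, the pair $(y,\dot y)$ is a uniform orthonormal pair.

Given $y$, the quantity $\|f'(y)\dot y\|$ is 1-Lipschitz in $\dot y$ and has mean square at most $\beta(y)$. By (4) and concentration on the sphere, it exceeds $\sqrt\beta+\eta$ with probability at most $\exp(-\delta_1N)$, for some $\delta_1>0$.

Fix $\phi\in(0,\pi]$. By Markov's inequality, outside an event of probability $\exp(-\delta_1N)/\eta$, this excess occurs for at most a fraction $\eta$ of $s\in[0,\phi]$. The spherical curve $f(y(s))$ always has speed at most one. Its length on $[0,\phi]$ is then at most $(\sqrt\beta+2\eta)\phi$.

Take a union bound over an $\eta$-net of at most $(3/\eta)^k$ directions $w$, and over the $O(N)$ angles $\pi(1+\eta)^{-j}$ down to $\exp(-N)/(1+\eta)$. For small $\delta$ the failure probability is at most $\exp(-\delta N)$. Any $y$ at angle $\phi\ge\exp(-N)$ from $g_0$ is within angle $3\eta\phi$ of a net point whose angle from $g_0$ is at most $\phi$. Since $f$ does not increase angles, (10) follows. ∎

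### 4.2 Global Rate

**Linear convergence from the start.** *In the uniform model, with probability at least $1-\exp(-\delta N)$,*
$$\tan\phi_k\le\frac{(1-\theta+\theta\mu)^{k-2}}{\theta\cos(\pi\mu/2)}\qquad\text{for all }2\le k\le\delta N.\tag{11}$$
*The angles $\phi_k$ are at most $\pi/2$ and nonincreasing for all $k\geq1$.*

*Proof.* By (4) and (8) it suffices to work in the planted model. We first show that the iterates lie in a uniformly random subspace.

Apply Gram–Schmidt to $f(z^\star),a,f(z^1),f(z^2),\dots$ to obtain $q_0,q_1,q_2,\dots$. When a vector depends on its predecessors, choose a new orthogonal direction by a fixed rule. Put $g_j=Uq_j$. Then $g_0=z^\star$, and (2) shows that $z^k\in\mathrm{span}(g_0,\dots,g_k)$.

For $j\ge1$, the vectors $q_0,\dots,q_j$ are determined by $g_0,\dots,g_{j-1}$. Given these, $U$ is uniform among rotations that send $q_i$ to $g_i$ for $i<j$. So for $j\le N-2$, $g_j$ is a uniform unit vector orthogonal to its predecessors. Thus the $g_j$ form a uniform frame, and we may assume that (10) holds on their span.

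Let $\hat\phi_k$ be the angle between $Uf(z^k)$ and $z^\star=Uf(z^\star)$. Then $\hat\phi_k\le\phi_k$ always, and $\hat\phi_k\le\mu\phi_k$ whenever $\phi_k\ge\exp(-N)$ and $k\le\delta N$. Define
$$t_k=(z^\star)^Tz^k,\qquad \hat t_k=(z^\star)^TUf(z^k).$$
Since $Uf$ preserves norms, $\hat t_k\ge t_k$. So $t_k$ is nondecreasing, starting from $t_1=a^Tf(z^\star)\ge0$. Also $\|z^k\|$ is nonincreasing, starting from $1$. This proves the last assertion.

The first step gives $t_2\ge\theta\cos(\pi\mu/2)$, and hence (11) for $k=2$. For later steps with $\phi_k\ge\exp(-N)$, convexity of the tangent gives $\tan\hat\phi_k\le\mu\tan\phi_k$. Splitting (2) into components along and orthogonal to $z^\star$, we get
$$\tan\phi_{k+1}\le\frac{(1-\theta)t_k+\theta\mu\hat t_k}{(1-\theta)t_k+\theta\hat t_k}\tan\phi_k\le(1-\theta+\theta\mu)\tan\phi_k.$$
If the angle ever falls below $\exp(-N)$, it stays there, and (11) continues to hold for $k\le\delta N$ when $\delta$ is small. ∎

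An angular error $\epsilon$ is thus reached in $O(\log(1/\epsilon))$ iterations, with a constant independent of $N$, down to errors exponentially small in $N$.

### 4.3 Local Rate

Let $M=(1-\theta)I+\theta UJ$, restricted to $(z^\star)^\perp$, and let $r$ be its spectral radius. This is the local convergence factor, in the following sense.

Iterates of an averaged map converge to a fixed point. So once $t_k>0$ we can write $z^k=t_k(z^\star+w^k)$, with $w^k\perp z^\star$ and $\|w^k\|=\tan\phi_k$ decreasing to zero. Differentiability and homogeneity give
$$w^{k+1}=Mw^k+o(\|w^k\|).$$
Hence $\limsup\|w^k\|^{1/k}\le r$.

The bound is attained from suitable starting points. Split $w$ between the invariant subspaces for eigenvalues of modulus $r$ and of smaller modulus. In adapted norms, a small $w$ whose first component dominates keeps this property, and so decays with factor $r$.

**Exact factor.** *In the uniform model,*
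$$r\to1-\theta+\theta\sqrt\beta\quad\text{in probability.}\tag{12}$$

*Proof.* In the planted model, $M$ is represented by $(1-\theta)I+\theta VB$. Here $V$ is independent of $B$, and $\|B\|_F^2/d\to\beta$ in probability. The appendix gives (12) in this model, and (8) transfers it. ∎

The factor in (11) can therefore be taken arbitrarily close to the exact local factor.

## 5 Examples

### 5.1 Semidefinite Cone

**Curvature parameter.** *The cones of real positive semidefinite $p\times p$ matrices are curved with*
$$\beta=16/\pi^2-1.$$

*Proof.* Here $N=p(p+1)/2$, and $f$ is the matrix absolute value. At a nonsingular matrix $Z$ with eigenvalues $\lambda_i$, its derivative is self-adjoint with eigenvalues $\Delta(\lambda_i,\lambda_j)$, $i\le j$, where
$$\Delta(x,y)=\frac{|x|-|y|}{x-y}=\frac{x+y}{|x|+|y|}.$$
So $\beta(Z)=\iint\Delta^2\,d\nu\,d\nu+O(1/p)$, where $\nu$ is the spectral distribution of $Z$ under any scaling.

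For Gaussian $Z$, Wigner's theorem says that the suitably scaled $\nu$ tends to the semicircle law $\sigma$ on $[-2,2]$. By the Hoffman–Wielandt inequality, its Wasserstein distance from $\sigma$ is an $O(1/p)$-Lipschitz function of $Z$. Fixed deviations thus have probability at most $\exp(-\delta p^2)$. Since $\Delta$ is bounded and continuous away from the origin, (4) holds with $\beta=\iint\Delta^2\,d\sigma\,d\sigma$.

The orthonormal polynomials of $\sigma$ are $P_j(2\cos\omega)=\sin((j+1)\omega)/\sin\omega$. They satisfy
$$\frac{P_j(x)-P_j(y)}{x-y}=\sum_{i<j}P_i(x)P_{j-1-i}(y).$$
Write $|x|=\sum c_jP_j(x)$. Then $\sum c_j^2=1$, the odd coefficients vanish, and
$$c_{2i}=\frac4\pi\int_0^{\pi/2}\sin2\omega\,\sin((2i+1)\omega)\,d\omega=\frac{8(-1)^{i+1}}{\pi(2i-1)(2i+3)}.$$
The divided differences of the partial sums converge in $L^2(\sigma\otimes\sigma)$, so $\beta=\sum jc_j^2$. Therefore
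$$1+\beta=\sum_{i\ge0}(2i+1)c_{2i}^2=\frac8{\pi^2}\sum_{i\ge0}\Big(\frac1{(2i-1)^2}-\frac1{(2i+3)^2}\Big)=\frac{16}{\pi^2}.\qquad∎$$

The factor (12) is $0.894$ for $\alpha=1$, and $0.841$ for the value $\alpha=1.5$ suggested in [1]. These correspond to 20.6 and 13.3 iterations per digit.

By Sect. 3.2, the normalized solution for Gaussian $Q$ is within $\exp(-\delta p^2)$, in total variation, of the normalized positive and negative parts of a GOE matrix. To the same accuracy, the rank of $u$ is distributed as the number of positive GOE eigenvalues.

### 5.2 Second-Order, Exponential, and Power Cones

For the second-order cone and $|t|<\|x\|$, we have $f(t,x)=(\|x\|,tx/\|x\|)$. Its derivative has eigenvalues $1$, $-1$, and $t/\|x\|$, the last with multiplicity $N-2$. A single large second-order cone is therefore curved with $\beta=0$, and the factor is $1-\alpha/2$.

For a product of many copies of a fixed cone $\mathcal K$, Hoeffding's inequality gives (4), with $\beta$ the Gaussian mean of $\beta(z)$ for $\mathcal K$. Suppose $\mathcal K$ has a smooth boundary patch with a principal curvature $\kappa>0$. At distance $s$ outside the patch, $\Pi'$ has the eigenvalue $1/(1+\kappa s)\in(0,1)$, so $\beta<1$. Thus (11) and (12) apply to products of exponential cones, of power cones with exponent in $(0,1)$, and of second-order cones of a fixed dimension at least three.

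### 5.3 Polyhedral Cones

**Exact law of the factor.** *For every polyhedral cone,*
$$r^2=1-\alpha(2-\alpha)\sin^2(\omega/2),$$
*where $\omega$ is distributed as the smallest positive eigenangle of a Haar orthogonal $N\times N$ matrix with determinant $(-1)^{N-1}$.*

*Proof.* Now $B$ is orthogonal, and by (6) we have $\det B=(-1)^d$ at $z^\star$. By (5), the matrix $W=VB$ has density $\frac12\det(I-W)$ on that component of $O(d)$. This law does not depend on the cone.

To identify it, apply (7) with $f$ replaced by a fixed orthogonal matrix of determinant $(-1)^d$. The derivation of (7) is unchanged, and there are now exactly two unit fixed points. So the eigenvalues of $W$ have the law of those of the stated Haar matrix, with its eigenvalue $1$ removed. Finally, $|1-\theta+\theta\exp(i\omega)|^2=1-\alpha(2-\alpha)\sin^2(\omega/2)$. ∎

The variable $N\omega$ converges in distribution to a law on $(0,\infty)$ [15]. Hence $1-r$ is of order $N^{-2}$ in probability.

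### 5.4 Random Cone Programs

We now turn to the generator of [1], for programs that minimize $c^Tx$ subject to $Ax+s=b$, $s\in\mathcal K$. Let $\mathcal K\subset\mathbb R^m$ be a curved family of self-dual cones, such as semidefinite cones, and define $f$ from $\mathcal K$. Let $A\in\mathbb R^{m\times n}$ be Gaussian, with $n/m\to1/2$. Draw a uniform unit vector $z^\star$ independently of $A$, take any $x^\star$, and set
$$s^\star=\Pi_{\mathcal K}(z^\star),\quad y^\star=s^\star-z^\star,\quad b=Ax^\star+s^\star,\quad c=-A^Ty^\star.$$

The program amounts to minimizing $(y^\star)^Ts$ over $\mathcal K\cap(s^\star+\mathrm{range}\,A)$. Apply relaxed Douglas–Rachford splitting with unit step to this primal problem, starting from $z^0=0$. With $R$ the reflection in $\mathrm{range}\,A$, the iteration reads
$$z^{k+1}-z^\star=(1-\theta)(z^k-z^\star)+\theta Rh^k,\qquad h^k=f(z^k)-f(z^\star).$$

**Rate for planted programs.** *For each $\mu\in(\sqrt\beta,1)$ there is a constant $C$, depending only on $\mu$ and $\theta$, such that for every fixed $k$,*
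$$\|z^k-z^\star\|\le C(1-\theta+\theta\mu)^k+o(1).$$
*Here $o(1)$ denotes a quantity tending to zero in probability as $m\to\infty$.*

*Proof.* Let $L_k$ be the span of $q_j$ and $Rq_j$ for $j<k$. Choose a unit vector $q_k\perp L_k$ with $h^k\in L_k+\mathbb Rq_k$. Given $z^\star$ and the past, $R$ acts on $L_k^\perp$ as an orthogonally invariant reflection with normalized trace tending to zero. So $q_k^TRq_k=o(1)$, and the remainder of $Rq_k$ has a uniform direction in a subspace of bounded codimension. We may therefore write $Rq_k=g_k+o(1)$, where the $g_k$ are independent $\mathcal N(0,I/m)$ vectors, independent of $z^\star$.

We claim that
$$z^k=\big(1-(1-\theta)^k\big)z^\star+w^k+o(1),\qquad w^k\in\mathrm{span}(g_0,\dots,g_{k-1}).$$
Self-duality makes $f$ even. So for any fixed combination $y$ of $z^\star$ and the $g_i$, the product $g_j^Tf(y)$ has mean zero. By concentration and a finite net, it is $o(1)$ uniformly over bounded coefficients.

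If the claim holds for $k$, then $h^k$ is consequently asymptotically orthogonal to each $Rq_j$, $j<k$. Hence $h^k$ is within $o(1)$ of $\mathrm{span}(q_0,\dots,q_k)$, and $Rh^k$ is within $o(1)$ of $\mathrm{span}(g_0,\dots,g_k)$. This proves the claim by induction.

Put $x_k=\|w^k\|$. We have $(z^\star)^Tw^k=o(1)$, and $x_k\le1+o(1)$ by nonexpansivity. Applying (10) to $z^\star+w^k$ gives
$$x_{k+1}\le(1-\theta)x_k+\theta H(x_k)+\theta(1-\theta)^k+o(1),$$
where $H(\tan\phi)^2=1+\sec^2\phi-2\sec\phi\cos\mu\phi$.

We have $H(x)<x$ for $x>0$, and $H(x)=\mu x+O(x^2)$ near zero. So $H(x)\le\mu_1x$ on $[0,2]$ for some $\mu_1<1$, which gives $x_k\le C_1\rho_1^k+o(1)$ with $\rho_1<1$. Substituting this bound yields
$$x_{k+1}\le(1-\theta+\theta\mu+C_2\rho_1^k)\,x_k+\theta(1-\theta)^k+o(1).$$
The result follows because $\sum\rho_1^k<\infty$ and $1-\theta<1-\theta+\theta\mu$. ∎

## 6 Conclusions

We found the joint law of a uniformly random self-dual cone problem and its solution. For curved cones it shows that planting an isotropic Moreau decomposition reproduces the law of the solution almost exactly. It also yields a dimension-free convergence factor for the SCS iteration. Polyhedral cones are far slower, and all of them share one law for the factor.

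For programs with a Gaussian constraint matrix we proved only an upper bound, for splitting applied to the primal problem with $n/m\to1/2$. The exact factor for their embedding, and for other ratios $n/m$, remains open.

## Appendix: Spectral Radius

In this appendix we prove the estimate used in Sect. 4.3.

*Let $B$ be deterministic $d\times d$ matrices with $\|B\|_2\le1$ and $\gamma=\|B\|_F^2/d\to\beta$. Let $V$ be Haar on $O(d)$, and put $X=VB$. Then the spectral radius $r$ of $M=(1-\theta)I+\theta X$ tends to $1-\theta+\theta\sqrt\beta$ in probability.*

The same then holds on $SO(d)$, which has probability $1/2$. Write $e_i$ and $h_i$ for the traces on the $i$th exterior and symmetric powers.

**Moment comparison.** Let $F$ be a product of at most $\ell$ of the $e_i$ and $h_i$, of total degree $n$. If $n$ is odd, then $\mathbf EF(X)=0$ by the symmetry $V\mapsto-V$. If $n$ is even and $n^2/(\gamma d)$ is small, we claim that
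$$\mathbf EF(X)=\gamma^{n/2}\Big(1+O\Big(\frac{n^2}{\gamma d}\Big)\Big)\mathbf EF(V),\qquad0\le\mathbf EF(V)\le(n+1)^{\ell^2}.\tag{13}$$

The matrix $\mathbf EV^{\otimes n}$ is the orthogonal projection onto the space $\mathcal I$ of invariant tensors. By the first fundamental theorem for $O(d)$, this space is spanned by the tensors $\xi_\pi$ that contract indices along a pairing $\pi$ of $\{1,\dots,n\}$.

The number $\xi_\pi^TB^{\otimes n}\xi_{\pi'}$ is a product with one factor $\mathrm{Tr}(BB^T)^j\in[0,\gamma d]$ for each cycle of length $2j$ in $\pi\cup\pi'$. It equals $(\gamma d)^{n/2}$ when $\pi=\pi'$. Moreover,
$$\sum_{\pi'}x^{\#\text{cycles}(\pi\cup\pi')}=x(x+2)\cdots(x+n-2).$$
Bounding row sums, the symmetric matrix of these numbers is $(\gamma d)^{n/2}(I+O(n^2/(\gamma d)))$ in operator norm. Comparison with the case $B=I$ gives
$$\xi^TB^{\otimes n}\xi=\gamma^{n/2}\big(1+O(n^2/(\gamma d))\big)\|\xi\|^2\qquad(\xi\in\mathcal I).$$

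Now $F(X)$ is the trace of $X^{\otimes n}$ on a tensor product $\mathcal H$ of exterior and symmetric powers. So $\mathbf EF(X)$ is the trace of the compression of $B^{\otimes n}$ to $\mathcal H\cap\mathcal I$, a space of dimension $\mathbf EF(V)$. This space is spanned by the projections of the $\xi_\pi$ onto $\mathcal H$. Up to sign, such a projection depends only on how many pairs join each two of the $\ell$ blocks. This proves (13).

For any fixed $\gamma'>\beta$ and fixed $n$, the same row sums give
$$\mathbf EF(X)\le2(n+1)^{\ell^2}(\gamma')^{n/2}\tag{14}$$
for large $d$, including when $\beta=0$.

**Upper bound.** Fix $\gamma'>\beta$, $s\in(0,1)$, and $k$. The formal series $\sum h_j\zeta^j$ is the reciprocal of $\det(I-\zeta X)$, so
$$\det(I-\zeta X)\sum_{j\le k}h_j\zeta^j-1=\sum_{j\le k,\ i+j>k}(-1)^ie_ih_j\zeta^{i+j}.$$
By (9), (14), and Cauchy–Schwarz, for large $d$ the supremum of its modulus over $|\zeta|\le s/\sqrt{\gamma'}$ has mean at most
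$$\sqrt2\,(2k+1)^2(k+1)\,s^{k+1}/(1-s).$$
This is arbitrarily small for large $k$. A zero of the determinant in the disk would make the supremum at least one. So with probability tending to one, all eigenvalues of $X$ have modulus below $\sqrt{\gamma'}/s$. Letting $\gamma'\downarrow\beta$ and $s\uparrow1$ gives the upper bound on $r$.

**Lower bound.** If $\beta=0$, it suffices to note that $r\ge|\mathrm{Tr}\,M|/d\to1-\theta$, by (9). Suppose $\beta>0$, and let $k=\lfloor\log^2d\rfloor$. Then
$$\mathrm{Tr}\,M^k=d(1-\theta)^k+Y(X),\qquad Y(X)=\sum_{j=1}^kb_j\mathrm{Tr}\,X^j,\qquad b_j=\binom kj(1-\theta)^{k-j}\theta^j.$$

We use the theorem of Diaconis and Shahshahani [16, 17]. It says that the joint moments of the $\mathrm{Tr}\,V^j$ of total degree at most $d/2$ in $V$ are those of independent normal variables with variance $j$ and mean $(1+(-1)^j)/2$. So each fixed moment of $Y(\sqrt\gamma\,V)$ is eventually that of a normal variable with variance $s_k^2=\sum jb_j^2\gamma^j$ and mean $m_k\in[0,S]$. Here
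$$S=\sum_{j=1}^kb_j\gamma^{j/2}=(1-\theta+\theta\sqrt\gamma)^k-(1-\theta)^k\le\sqrt k\,s_k.$$

Expand each trace by Newton's identity $\mathrm{Tr}\,X^j=\sum_{i=1}^j(-1)^{i-1}i\,e_ih_{j-i}$, and apply (13). For each fixed $\ell$ this gives
$$\big|\mathbf EY(X)^\ell-\mathbf EY(\sqrt\gamma\,V)^\ell\big|\le S^\ell k^{O(1)}/d\le s_k^\ell\,k^{O(1)}/d,$$
with exponents depending on $\ell$. By the method of moments, $(Y(X)-m_k)/s_k$ converges to a standard normal variable. Its distribution function converges uniformly, so $|\mathrm{Tr}\,M^k|\ge s_k/k$ with probability tending to one. On that event,
$$r\ge\big(|\mathrm{Tr}\,M^k|/d\big)^{1/k}\ge\big(S/(k^{3/2}d)\big)^{1/k}\to1-\theta+\theta\sqrt\beta.\qquad∎$$
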